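\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\Delta}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\Op}{\mathrm{O}(p)}
\newcommand{\Gram}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

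\title{Order-optimal control templates for analytic control systems\\ using a single elementary input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We exhibit one elementary input that, on every interval $[0,T]$, distinguishes all distinguishable states of every analytic control system, whatever the dimension of the state. For a scalar control, it is $w(t)=t^{\sqrt2}\exp(-t^{\sqrt3})$. This input loses no more than a constant factor: on compact sets of states, and for bounded amplitudes and durations, a rescaled copy of $w$ produces an output gap comparable to the largest gap that any input of that amplitude and duration can produce. The constant is not explicit. It depends on the system and on the bounds, but not on the scale, and no observability assumption is needed. As a consequence, we obtain closed-form control templates for all analytic systems that are strongly differentially observable at the target, and the exact order of the best observability Gramian of polynomial state-affine systems.
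\end{abstract}

\section{Introduction}

The nonlinear separation principles of \cite{TP,JG} combine a stabilizing state feedback with a fast observer. They require every input to make the system observable, a property that is not generic unless there are more outputs than inputs \cite{GK}. Andrieu, Brivadis, Gauthier, Sacchelli and Serres \cite{ABGSS} removed this requirement by means of \emph{control templates}. A template is an input all of whose dilations and rotations make the system observable. When it replaces the constant hold in a sampled feedback loop, observability has to be assumed for the null input only.

The method needs a template, and \cite{ABGSS} only proves that templates are generic. Sacchelli, Brivadis, Serres and Ben Yaacov \cite{SBSB} constructed templates for state-affine systems that are polynomial in the control. These are piecewise constant, with a number of pieces that grows with the dimension and the degree. The construction for general nonlinear systems was left open. Moreover, the loop requires a short sampling period and a small deviation from the feedback. Neither work determines how much observability remains in this regime, or whether another input would retain more.

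These questions belong to the theory of \emph{universal inputs}, which distinguish every pair of states that some input distinguishes. Their existence is due to Grasselli and Isidori \cite{GI} for bilinear systems, to Sontag \cite{So79} for polynomial systems, and to Sussmann \cite{Su} for analytic systems. Sontag and Wang \cite{SW} proved that a generic smooth input is universal for all analytic control-affine systems at once, and that no analytic input is. See also \cite{SWM,BHOT} for identification from restricted classes of experiments. Universality by itself says nothing on the size of the output gap. For $\dot x=0$, $y=x^3+ux$, the null input is universal, yet it separates $x$ from $0$ by $|x|^3$, where $u=1$ achieves at least $|x|$.

We make two contributions. The first is that the pulse
\[
w(t)=t^{\sqrt2}\,\e^{-t^{\sqrt3}},
\]
and its analogue for several controls, is universal for all analytic systems on every interval $[0,T]$. No oscillation is involved, and nothing grows with the dimension of the state. The property comes from the rational independence of the exponents. It yields closed-form templates for both \cite{ABGSS} and \cite{SBSB}.

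The second, our main theorem, is quantitative. On compact sets, a rescaled pulse separates any two states of an analytic system as well as the best input of the same amplitude and duration, up to a constant factor. The competing input may depend on the two states, and the factor stays bounded as the amplitude and the duration tend to zero at arbitrary rates. The common order of magnitude is given by a finite formula. At a fixed scale, this is a Lipschitz version of Sussmann's theorem.

The proofs borrow three known ideas. We expand outputs in iterated integrals as in Fliess \cite{Fl}. We prove that these integrals are independent by differentiating a minimal relation, as Deneufch\^atel, Duchamp, Hoang Ngoc Minh and Solomon \cite{DDMS} do for hyperlogarithms. Finally, we use Noetherianity, which is classical in observation theory \cite{GK}. Finite generation as a source of estimates that are uniform in the scale appears, for vector fields, in \cite{KS,SS}.

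\smallskip
{\it Notation}. The Euclidean norm is $|\cdot|$, a prime denotes transposition, $e_1=(1,0,\dots,0)\in\R^p$, and $\Op$ is the orthogonal group. For $\alpha\in\N^p$ we write $|\alpha|=\sum_i\alpha_i$ and $u^\alpha=\prod_iu_i^{\alpha_i}$, with $0^0=1$. The Lie derivative along $g$ is $L_g$. A function of class $\mathcal K$ is a continuous increasing map $\R_+\to\R_+$ vanishing at $0$.

\section{Problem statement and preliminaries}

\subsection{Control systems}

Let $X\subset\R^n$ be open, and consider
\begin{equation}\label{syst}
\dot x=f(x,u),\qquad y=h(x,u),
\end{equation}
where $f\colon X\times\R^p\to\R^n$ and $h\colon X\times\R^p\to\R^m$ are $C^\infty$. Most of our results require more.

\begin{assumption}\label{ass:an}
The maps $f$ and $h$ are real analytic on $X\times\R^p$.
\end{assumption}

Inputs are measurable and locally bounded. We write $y_u(t,x)$ for the output at time $t$ of the solution starting from $x$ with input $u$. The \emph{output gap} of two states is
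\[
\delta_u(t)=y_u(t,x)-y_u(t,\tilde x).
\]
The input \emph{distinguishes} $x$ from $\tilde x$ if $\delta_u$ is not almost everywhere zero. Integrals of $\delta_u$ are restricted to the times at which both solutions exist. Unknown parameters are covered by regarding them as constant states.

A state-affine system has the form
\begin{equation}\label{aff}
\dot x=A(u)x+b(u),\qquad y=C(u)x.
\end{equation}
Its output gaps do not depend on $b$, so we always take $b=0$. Its observability Gramian over $[0,\dt]$ is the symmetric matrix defined by
\[
\int_0^\dt|\delta_u(t)|^2\dd t=(x-\tilde x)'\,\Gram_u(\dt)\,(x-\tilde x).
\]

\subsection{Observability}

For $k\in\N$ and $u_0,\dots,u_k\in\R^p$, set
\[
h^k(x,u_0,\dots,u_k)=L_{f(\cdot,u_k)}\cdots L_{f(\cdot,u_1)}h(\cdot,u_0)\,(x).
\]
A \emph{word} is a sequence $\sigma=(\alpha_0,\dots,\alpha_k)$ of elements of $\N^p$. We write $k(\sigma)=k$ and $|\sigma|=\sum_j|\alpha_j|$. Given $a\in\R^p$, let $h_\sigma(x,a)$ be the coefficient of $u_0^{\alpha_0}\cdots u_k^{\alpha_k}$ in the Taylor series of $h^k(x,a+u_0,\dots,a+u_k)$. Equivalently,
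\begin{equation}\label{coef}
h_\sigma(\cdot,a)=L_{f_{\alpha_k}}\cdots L_{f_{\alpha_1}}h_{\alpha_0},
\qquad
f_\alpha=\frac{\partial_u^\alpha f(\cdot,a)}{\alpha!},\quad h_\alpha=\frac{\partial_u^\alpha h(\cdot,a)}{\alpha!}.
\end{equation}
For \eqref{aff}, with the same notation for Taylor coefficients at $a$, we have $h_\sigma(x,a)=\mathcal O_\sigma(a)x$, where $\mathcal O_\sigma(a)=C_{\alpha_0}A_{\alpha_1}\cdots A_{\alpha_k}$.

Let $\Sigma_\ell$ be the finite set of words such that $k\le\ell$ and $|\alpha_j|\le\ell$ for all $j$. For an amplitude $\eps\ge0$ and a duration $\dt>0$, define
\begin{equation}\label{rho}
\rho_\ell(x,\tilde x;a,\eps,\dt)^2=\sum_{\sigma\in\Sigma_\ell}\dt^{2k(\sigma)}\eps^{2|\sigma|}\,\big|h_\sigma(x,a)-h_\sigma(\tilde x,a)\big|^2 .
\end{equation}

Since a template can be dilated to zero, its existence requires observability for the null input. The following assumption is used for this purpose only.

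\begin{assumption}\label{ass:obs}
The maps $h^k(\cdot,0,\dots,0)$, $k\in\N$, separate the points of $X$, and at each point of $X$ their differentials have no common nonzero kernel vector.
\end{assumption}

This is strong differential observability at the target. It follows from Assumptions 1 and 2 of \cite{ABGSS}, by Lemma 3 there. For \eqref{aff}, it means that the pair $(C(0),A(0))$ is observable.

\smallskip
\textit{Problem statement.} Find one input, independent of the system, that yields control templates under Assumptions \ref{ass:an} and \ref{ass:obs}. Then compare its output gaps with those of all other inputs, uniformly in the amplitude and the duration.

\section{Observation with control templates}

\subsection{Control templates}

Two definitions are in use. The first is designed for high-gain observers. For a smooth input $u$, let $\mathcal H_q(x,t,u)=(y(t),\dot y(t),\dots,y^{(q)}(t))$, computed along the solution that passes through $x$ at time $t$.

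\begin{definition}[\cite{ABGSS}]\label{def:diff}
Let $K\subset X$ be compact and $\bar\lambda>0$. An input $v\in C^\infty([0,T],\R^p)$ with $v(0)=e_1$ is a \emph{control template of order $q$} for $(K,\bar\lambda)$ if $\mathcal H_q(\cdot,t,\mu\RR v)$ is an injective immersion on $K$ for all $(t,\mu,\RR)\in[0,T]\times[0,\bar\lambda]\times\Op$.
\end{definition}

The second is designed for Kalman-like observers.

\begin{definition}[\cite{SBSB}]\label{def:gram}
A bounded input $v$ on $[0,\dt]$ is a \emph{control template} for \eqref{aff} if $\Gram_{\mu\RR v}(\dt)$ is positive definite for all $\mu\ge0$ and $\RR\in\Op$. Templates $v_\dt$ on $[0,\dt]$, for $0<\dt\le T$, form a \emph{control template family} if they are continuous at $0$, satisfy $v_\dt(0)=e_1$, and $\sup|v_\dt-e_1|$ is bounded by a class $\mathcal K$ function of $\dt$.
\end{definition}

In \cite{SBSB}, the Gramian is referred to the final state and is bounded below for $\mu$ in each bounded interval. By congruence, continuity and compactness, the two formulations are equivalent.

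\subsection{Input design}

Fix $\beta_1,\dots,\beta_p\ge1$ and $\gamma>0$ such that
\begin{equation}\label{indep}
1,\ \beta_1,\ \dots,\ \beta_p,\ \gamma\quad\text{are linearly independent over }\mathbb Q.
\end{equation}
The square roots of the first $p+1$ primes are a possible choice. The \emph{pulse} is the input $w=(w_1,\dots,w_p)$ given by
\begin{equation}\label{pulse}
w_i(t)=t^{\beta_i}\,\e^{-t^\gamma},\qquad t\ge0.
\end{equation}
It is analytic for $t>0$, it vanishes at $0$, and $0\le w_i\le1$ on $[0,1]$.

\begin{theorem}\label{th:univ}
Let $f$ and $h$ be $C^\infty$. Let $u(t)=a+Bw(t/\dt)$, where $a\in\R^p$, $B\in\R^{p\times p}$ is invertible and $\dt>0$. If the output gap $\delta_u$ of $x,\tilde x\in X$ vanishes on some interval $[0,T]$, $T>0$, then $h_\sigma(x,a)=h_\sigma(\tilde x,a)$ for every word $\sigma$. If Assumption \ref{ass:an} also holds, then no input distinguishes $x$ from $\tilde x$.
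\end{theorem}

\begin{theorem}\label{th:temp}
Suppose that Assumptions \ref{ass:an} and \ref{ass:obs} hold.
\begin{enumerate}[(i)]
\item For every compact $K\subset X$, every $\bar\lambda>0$ and every sufficiently small $T>0$, the input
\[
v(t)=e_1+w(T+t)-w(T),\qquad t\in[0,T],
\]
is a control template of some order for $(K,\bar\lambda)$.
\item If the system is state-affine, then for every $\kappa$ of class $\mathcal K$ and every $T>0$, the inputs
\begin{equation}\label{family}
v_\dt(t)=e_1+\kappa(\dt)\,w(t/\dt),\qquad t\in[0,\dt],\quad 0<\dt\le T,
\end{equation}
form a control template family.
\end{enumerate}
\end{theorem}

These are the inputs required by the separation principles \cite[Theorem 6]{ABGSS} and \cite[Theorem 3.4]{SBSB}. In (i), $T$ is small only to ensure that solutions through $K$ exist backward for a time $2T$.

We now state the main theorem, which is proved in Section \ref{sec:proof}. It does not use Assumption \ref{ass:obs}.

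\begin{theorem}\label{th:main}
Suppose that Assumption \ref{ass:an} holds. Let $K\subset X$ be compact, $M\ge\sqrt p$ and $T\in(0,1]$. For every sufficiently large $\ell$, there exist $c_1,c_2,\eta>0$ with the following property. Let
\[
x,\tilde x\in K,\qquad |a|\le M,\qquad 0\le\eps\le M,\qquad 0<\dt\le M,\qquad\RR\in\Op,
\]
and let $\omega\colon[0,1]\to\R^p$ be measurable with $|\omega|\le M$. Set $u(t)=a+\eps\RR\,\omega(t/\dt)$ and $\rho=\rho_\ell(x,\tilde x;a,\eps,\dt)$.
\begin{enumerate}[(i)]
\item If $t\le\dt$ and both solutions stay in $K$ on $[0,t]$, then $|\delta_u(t)|\le c_2\,\rho$.
\item If $\|\omega-w\|_{L^1(0,1)}\le\eta$, and in particular if $\omega=w$, then
\[
\frac1\dt\int_0^{T\dt}|\delta_u(t)|^2\dd t\ge c_1\,\rho^2 .
\]
\end{enumerate}
\end{theorem}

Thus $\rho$ bounds what any input can achieve, and the pulse attains this bound up to a constant. By (ii), so does the staircase $w(\lfloor Ns\rfloor/N)$ for $N$ large enough, with $N$ independent of $\eps$ and $\dt$. At a fixed scale, one short experiment controls all the others.

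\begin{corollary}\label{cor:lip}
Suppose that Assumption \ref{ass:an} holds. For every compact $K\subset X$ and all $M,T>0$, there exists $c>0$ such that
\[
|y_u(t,x)-y_u(t,\tilde x)|^2\le c\int_0^T|y_w(s,x)-y_w(s,\tilde x)|^2\dd s
\]
for all $x,\tilde x\in K$, all inputs with $|u|\le M$, and all $t\le M$ such that both solutions driven by $u$ stay in $K$ on $[0,t]$.
\end{corollary}

For state-affine systems, the theorem becomes a comparison of Gramians.

\begin{corollary}\label{cor:gram}
Consider \eqref{aff} with $A$ and $C$ analytic.
\begin{enumerate}[(i)]
\item Let $v_\dt$ be given by \eqref{family} and let $\bar\lambda,M>0$. There exists $c>0$ such that $\Gram_{\mu\RR\tilde v}(\dt)\le c\,\Gram_{\mu\RR v_\dt}(\dt)$ for all $\dt\in(0,T]$, $\mu\in[0,\bar\lambda]$, $\RR\in\Op$, and all inputs $\tilde v$ with $|\tilde v-e_1|\le M\kappa(\dt)$.
\item Let $A$ and $C$ be polynomial, and let $u(t)=a+\eps\RR w(t/\dt)$ with $a,\eps,\dt,\RR$ as in Theorem \ref{th:main}. Then $c^{-1}P\le\Gram_u(\dt)\le cP$, where
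\[
P=\sum_{k(\sigma)<n}\dt^{2k(\sigma)+1}\eps^{2|\sigma|}\,\mathcal O_\sigma(a)'\mathcal O_\sigma(a).
\]
For a fixed pulse, $c$ depends only on $n$, $m$, $M$, and bounds on the degrees and coefficients of $A$ and $C$.
\end{enumerate}
\end{corollary}

\section{Construction of control templates}

This section proves Theorems \ref{th:univ} and \ref{th:temp}. The response to the pulse expands in the iterated integrals
\[
E_\sigma(t)=\int_{t>t_1>\dots>t_k>0}w(t)^{\alpha_0}w(t_1)^{\alpha_1}\cdots w(t_k)^{\alpha_k}\,\dd t_1\cdots\dd t_k,
\]
where $E_{(\alpha_0)}=w^{\alpha_0}$. Call $(k,\alpha_0+\dots+\alpha_k)\in\N\times\N^p$ the \emph{type} of $\sigma$. There are finitely many words of each type. We first show that terms of one type cannot cancel each other, and then that different types occupy different powers of $t$.

\subsection{Independence of iterated integrals}

The general position condition of \cite{SBSB} asks that the monomials of bounded degree in the input be linearly independent. The next lemma plays this role for iterated integrals.

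\begin{lemma}\label{lem:indep}
The functions $E_\sigma$, where $\sigma$ ranges over the words of a given type, are linearly independent on $(0,\infty)$.
\end{lemma}

\begin{proof}
For $d=(d_0,\bar d)\in\Z\times\Z^p$, set $m_d(t)=t^{d_0}w(t)^{\bar d}$. Call $d$ a \emph{letter} if $d_0\ge1$ and $\bar d\in\N^p\setminus\{0\}$. For a string $\tau$ of letters, let $\|\tau\|\in\Z^{1+p}$ be the sum of its letters, and define
\[
I_\emptyset=1,\qquad I_{d\tau}(t)=\int_0^tm_d(s)I_\tau(s)\,\frac{\dd s}s .
\]

\emph{Change of basis.} Let $\sigma$ have type $e=(k,\bar e)$. Let $\nu_1,\dots,\nu_L$ be the nonzero terms among $\alpha_1,\dots,\alpha_k$, and let $n_0,\dots,n_L$ be the numbers of zero terms before, between and after them. These data determine $\sigma$ among the words of type $e$. Integrating out the variables attached to the zero terms gives
\[
E_\sigma(t)=w(t)^{\alpha_0}\int_{t>t_1>\dots>t_L>0}\ \prod_{i=0}^L\frac{(t_i-t_{i+1})^{n_i}}{n_i!}\ \prod_{i=1}^Lw(t_i)^{\nu_i}\,\dd t_i,
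\]
with $t_0=t$ and $t_{L+1}=0$. For fixed $(\nu_i)$, the products $\prod_i(t_i-t_{i+1})^{n_i}$ with $\sum_in_i=k-L$ form a basis of the homogeneous polynomials of degree $k-L$ in $t_0,\dots,t_L$. Expand them in monomials. The monomial $t_0^{j_0}\cdots t_L^{j_L}$ contributes $m_{e-\|\tau\|}I_\tau$, where $\tau$ has letters $(j_i+1,\nu_i)$, $1\le i\le L$. This string determines both $(\nu_i)$ and the monomial. A nontrivial relation among the $E_\sigma$ therefore gives a nontrivial finite relation
\begin{equation}\label{relation}
\sum_\tau\varphi_\tau I_\tau=0,\qquad\varphi_\tau\in\MM_{e-\|\tau\|}.
\end{equation}
Here $\MM_d$ is the space of functions $r(t^\gamma)m_d(t)$, with $r$ a real rational function. We show that no such relation exists, for any $e\in\Z^{1+p}$.

\emph{Two facts on derivatives.} Let $D=t\,\dd/\dd t$ and $\zeta=t^\gamma$. Then $D(r\,m_d)=(\Lambda_dr)\,m_d$, where
\[
\Lambda_dr=\gamma\zeta\frac{\dd r}{\dd\zeta}+\Big(d_0+\bar d\cdot\beta-\gamma\zeta\sum_i\bar d_i\Big)r .
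\]
\begin{enumerate}[(a)]
\item \emph{If $d\ne0$, then $\Lambda_d$ preserves the order at $\zeta=0$, and hence is injective.} Indeed, it multiplies a lowest Laurent term $\zeta^j$ by $\gamma j+d_0+\bar d\cdot\beta$, which is nonzero by \eqref{indep}.
\item \emph{If $d$ is a letter, then $\Lambda_dr=1$ has no rational solution.} By (a), a solution has no pole at $0$. It has no other complex pole, since $\Lambda_d$ would raise the order of that pole. It is thus a nonzero polynomial. But then $\deg\Lambda_dr=\deg r+1$, because $\sum_i\bar d_i>0$.
\end{enumerate}

\emph{A minimal relation.} Among all nontrivial relations \eqref{relation}, take one that minimizes first the maximal length $L$ of the strings involved, and then the number of strings of length $L$ involved. Clearly $L\ge1$. Let $d\tau_1$ be one of these strings. After dividing by its coefficient, we may assume that $\varphi_{d\tau_1}=1$ and $e=d+\|\tau_1\|$. Applying $D$ gives $\sum_\tau\chi_\tau I_\tau=0$, with
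\[
\chi_\tau=D\varphi_\tau+\sum_{\text{letters }g}m_g\,\varphi_{g\tau}\in\MM_{e-\|\tau\|}.
\]
This relation involves no string longer than $L$. For strings of length $L$ we have $\chi_\tau=D\varphi_\tau$, and in particular $\chi_{d\tau_1}=0$. By minimality, all the $\chi_\tau$ vanish. For every letter $g\ne d$, the function $\varphi_{g\tau_1}\in\MM_{d-g}$ is then annihilated by $D$, so it is zero by (a). The equation $\chi_{\tau_1}=0$ reduces to $D\varphi_{\tau_1}=-m_d$ with $\varphi_{\tau_1}\in\MM_d$, which contradicts (b).
\end{proof}

\subsection{Universality of the pulse}

For an auxiliary system $\dot z=F(z,\omega)$ with output $H(z,\omega)$, we use the notation $H^k$ of Section 2 and abbreviate $H_\sigma(z,0)$ to $H_\sigma(z)$.

\begin{proposition}\label{prop:zero}
Let $F$ and $H$ be $C^\infty$ near $(z_0,0)$. If the solution from $z_0$ with input $w$ has zero output on some interval $[0,T]$, $T>0$, then $H_\sigma(z_0)=0$ for every word $\sigma$.
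\end{proposition}

\begin{proof}
For fixed $\omega_0,\dots,\omega_k$ near $0$ and small $t$,
\[
H^k(z(t),\omega_0,\dots,\omega_k)=H^k(z_0,\omega_0,\dots,\omega_k)+\int_0^tH^{k+1}(z(s),\omega_0,\dots,\omega_k,w(s))\,\dd s.
\]
Starting from $H(z(t),w(t))$, apply this identity $N$ times. Then expand each $H^k(z_0,\cdot)$ by Taylor's formula, with a remainder of order $N-k$. Since $w(t)=O(t)$, we obtain
\begin{equation}\label{fliess}
0=H(z(t),w(t))=\sum_{k(\sigma)+|\sigma|<N}H_\sigma(z_0)E_\sigma(t)+O(t^N),\qquad t\to0^+.
\end{equation}
If $\sigma$ has type $(k,\nu)$, the substitution $t_j=ts_j$, with $s_0=1$, gives
\[
E_\sigma(t)=t^{k+\nu\cdot\beta}\int_{1>s_1>\dots>s_k>0}\ \prod_{j=0}^ks_j^{\alpha_j\cdot\beta}\exp\big(-|\alpha_j|s_j^\gamma\,t^\gamma\big)\,\dd s_1\cdots\dd s_k .
\]
Hence the sum of the terms $H_\sigma(z_0)E_\sigma(t)$ of type $(k,\nu)$ equals $t^{k+\nu\cdot\beta}g_{k,\nu}(t^\gamma)$, with $g_{k,\nu}$ entire. By \eqref{indep}, the exponents $k+\nu\cdot\beta+j\gamma$, for $(k,\nu,j)\in\N\times\N^p\times\N$, are pairwise distinct, and only finitely many are smaller than $N$. So \eqref{fliess} forces the $j$th Taylor coefficient of $g_{k,\nu}$ to vanish whenever $k+\nu\cdot\beta+j\gamma<N$. As $N$ is arbitrary, every $g_{k,\nu}$ is zero. We conclude by Lemma \ref{lem:indep}.
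\end{proof}

\begin{proof}[Proof of Theorem \ref{th:univ}]
In the time $s=t/\dt$, the gap is the output, for the input $\omega=w$, of the system with state $z=(x,\tilde x)$ and
\begin{equation}\label{double}
F=\dt\big(f(x,a+B\omega),\,f(\tilde x,a+B\omega)\big),\qquad H=h(x,a+B\omega)-h(\tilde x,a+B\omega).
\end{equation}
For this system,
\begin{equation}\label{Hk}
H^k=\dt^k\big(h^k(x,a+B\omega_0,\dots,a+B\omega_k)-h^k(\tilde x,a+B\omega_0,\dots,a+B\omega_k)\big).
\end{equation}
By Proposition \ref{prop:zero}, the Taylor series of $H^k$ in $(\omega_0,\dots,\omega_k)$ vanishes. Since $B$ is invertible, this proves the first claim. The second claim is then classical. It also follows from Theorem \ref{th:main}(i) with $\eps=1$ and $K$, $M$ large, because $\rho=0$.
\end{proof}

\begin{remark}
The pulse is also an explicit universal nonsingular control in the spirit of \cite{So92}. Let $f$ be $C^\infty$, and suppose that the brackets $[f_{\alpha_k},\dots,[f_{\alpha_1},f_{\alpha_0}]\dots]$ with $k\ge0$ and $\alpha_0\ne0$ span $\R^n$ at $x$. Then the linearization along the solution from $x$ with input $a+w$ is controllable on every interval $[0,T]$ of existence. Otherwise, a nonzero adjoint solution $\lambda$ would satisfy $\lambda'\partial_uf=0$ on $[0,T]$. Proposition \ref{prop:zero}, applied to the state and adjoint equations with this output, would make $\lambda(0)$ orthogonal to all these brackets.
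\end{remark}

\subsection{Control templates from the pulse}

\begin{proof}[Proof of Theorem \ref{th:temp}]
Let $u$ be as in Theorem \ref{th:univ}. If $\delta_u$ vanishes near $t=0$, then the analytic functions $h^k(x,\cdot)$ and $h^k(\tilde x,\cdot)$ have the same Taylor series at $(a,\dots,a)$. They coincide everywhere, in particular at $(0,\dots,0)$, so $x=\tilde x$ by Assumption \ref{ass:obs}. Next consider the variational system, with state $(x,\xi)$, additional equation $\dot\xi=\partial_xf\,\xi$ and output $\partial_xh\,\xi$. Its iterated Lie derivatives are $\partial_xh^k\,\xi$. Comparing $(x,\xi)$ with $(x,0)$ in the same way shows that its output vanishes near $t=0$ only if $\xi=0$.

(ii) For $\mu>0$, the input $\mu\RR v_\dt$ has the form above, with $a=\mu\RR e_1$ and $B=\mu\kappa(\dt)\RR$. Its Gramian is therefore positive definite. The case $\mu=0$ is Assumption \ref{ass:obs}. Finally, $v_\dt$ is continuous, $v_\dt(0)=e_1$ and $|v_\dt-e_1|\le\sqrt p\,\kappa(\dt)$.

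(i) The formula defines $v$ on $[-T,T]$, and $|v|\le1+\sqrt p$ there if $T\le1/2$. Take $T\le1/2$ so small that all solutions through $K$ with inputs bounded by $\bar\lambda(1+\sqrt p)$ exist backward for a time $2T$. Fix $(t,\mu,\RR)$ in the compact set $\mathcal P=[0,T]\times[0,\bar\lambda]\times\Op$.

Suppose that $x,\tilde x\in K$ have the same image under $\mathcal H_q(\cdot,t,\mu\RR v)$ for all $q$. If $\mu=0$, then $x=\tilde x$ by Assumption \ref{ass:obs}. If $\mu>0$, follow both solutions back to time $-T$. Their outputs are analytic on $(-T,t]$ and have the same Taylor series at $t$, so they coincide on $[-T,t]$. From time $-T$, the input has the form above with $B=\mu\RR$. The two solutions thus coincide at $-T$, and $x=\tilde x$. The same argument for the variational system shows that no nonzero vector lies in the kernel of all the $\partial_x\mathcal H_q(x,t,\mu\RR v)$.

It remains to choose $q$ uniformly. The open sets $\{\partial_x\mathcal H_q\,\xi\ne0\}$ increase with $q$ and cover the compact set $\mathcal P\times K\times\{|\xi|=1\}$. One of them, of index $q_1$, therefore covers it. By Taylor's formula, there is $r>0$ such that $\mathcal H_{q_1}$ separates any two points of $K$ at distance less than $r$, for all parameters in $\mathcal P$. The pairs at distance at least $r$ form a compact set, so the same covering argument gives $q\ge q_1$ such that $\mathcal H_q$ separates them too.
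\end{proof}

\section{Optimality of the pulse}\label{sec:proof}

We now prove Theorem \ref{th:main} and its corollaries. Compactness cannot be applied directly, because $\rho$ vanishes on indistinguishable pairs and may degenerate as $\eps$ or $\dt$ tends to zero. We show that the coefficients entering $\rho$ obey a linear differential equation. They can then be normalized, and Proposition \ref{prop:zero} applies to the normalized system, whatever its dimension.

\smallskip
{\sc Step 0}: \textit{Preliminaries.}
Regard $a$, $B$ and $\dt$ as constant states of \eqref{double}. This gives an analytic system $\dd z/\dd s=F(z,\omega)$, with output $H(z,\omega)$ and state
\[
z=(x,\tilde x,a,B,\dt)\in Z=X^2\times\R^p\times\R^{p\times p}\times\R .
\]
For $B=\eps\RR$, its output at time $s$ is $\delta_u(\dt s)$. The initial states allowed in the theorem lie in a compact subset of $Z$. We enclose it in a finite union $Q\subset Z$ of closed balls. Let $\Omega\subset\R^p$ be the closed ball of radius $M$ centered at $0$, and set
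\[
\psi(z)=\big(H_\sigma(z)\big)_{\sigma\in\Sigma_\ell}.
\]
By \eqref{Hk}, $|\psi(z)|=\rho$ when $B=\eps\Id$. Passing to $B=\eps\RR$ amounts to substituting $\RR\omega_j$ for each $\omega_j$. This substitution preserves the degree in each $\omega_j$, so it acts on $\psi$ by an invertible matrix that depends continuously on $\RR\in\Op$. Hence, for some $c_0$ depending only on $\ell$ and $p$,
\begin{equation}\label{equiv}
c_0^{-1}\rho\le|\psi(z)|\le c_0\,\rho .
\end{equation}

We use a theorem of Frisch \cite[Th\'eor\`eme (I,9)]{Fr}: \emph{the ring of germs of real analytic functions along a compact semianalytic subset of a Euclidean space is Noetherian.} Let $\mathcal A$ be this ring for $Q\times\Omega$. Let $\mathcal I\subset\mathcal A$ be the ideal generated by the components of all the $H_\sigma$, viewed as functions of $(z,\omega)$. For every sufficiently large $\ell$, the components of $\psi$ generate $\mathcal I$. Fix such an $\ell$.

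\smallskip
{\sc Step 1}: \textit{A linear equation for $\psi$.}
We claim that if $G\in\mathcal A$ and all the functions $(z,\omega)\mapsto\partial_\omega^\alpha G(z,0)$ belong to $\mathcal I$, then $G\in\mathcal I$.

Indeed, the ideal generated by all the $\partial_\omega^\alpha G$ is generated by the components of a finite vector $\Gamma=(\partial_\omega^\alpha G)_{|\alpha|\le q}$. Thus $\partial_{\omega_i}\Gamma=N_i\Gamma$ near $Q\times\Omega$, for some analytic matrices $N_i$. Along a ray,
\[
\frac{\dd}{\dd r}\Gamma(z,r\omega)=\Big(\sum_i\omega_iN_i(z,r\omega)\Big)\Gamma(z,r\omega),\qquad0\le r\le1 .
\]
The transition matrix $\Phi(z,\omega)$ of this equation from $r=0$ to $r=1$ is analytic near $Q\times\Omega$, and $\Gamma(z,\omega)=\Phi(z,\omega)\Gamma(z,0)$. The components of $\Gamma(z,0)$ lie in $\mathcal I$, which proves the claim.

By \eqref{coef}, the Taylor coefficients at $\omega=0$ of $H$ and of $L_{F(\cdot,\omega)}H_\sigma$ are again functions of the family $(H_\sigma)$. The claim applies to their components. Hence there are an open set $W\supset Q$ and analytic matrices $\mathsf A$, $\mathsf C$, defined near $W\times\Omega$, such that
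\begin{equation}\label{linear}
\frac{\partial\psi}{\partial z}(z)F(z,\omega)=\mathsf A(z,\omega)\psi(z),\qquad H(z,\omega)=\mathsf C(z,\omega)\psi(z).
\end{equation}

{\sc Step 2}: \textit{The upper bound.}
Let $L$ bound the norms of $\mathsf A$ and $\mathsf C$ on $Q\times\Omega$. Under the hypothesis of (i), $z(\cdot)$ stays in $Q$ up to the time $s=t/\dt\le1$. By \eqref{linear} and Gr\"onwall's inequality,
\[
|\delta_u(t)|\le L|\psi(z(s))|\le L\e^L|\psi(z(0))|.
\]
Together with \eqref{equiv}, this proves (i).

\smallskip
{\sc Step 3}: \textit{The lower bound.}
Consider the analytic system
\begin{equation}\label{lift}
\frac{\dd z}{\dd s}=F(z,\omega),\qquad\frac{\dd\xi}{\dd s}=\mathsf A(z,\omega)\xi,\qquad\text{with output }\mathsf C(z,\omega)\xi,
\end{equation}
where $z\in W$ and $\xi$ has the dimension of $\psi$. Its coefficients \eqref{coef} at $\omega=0$ are linear in $\xi$, and we write them $\mathsf C_\sigma(z)\xi$. By \eqref{linear}, the map $z\mapsto(z,\psi(z))$ carries $F(\cdot,\omega)$ to the vector field of \eqref{lift} and preserves the output. Therefore $\mathsf C_\sigma(z)\psi(z)=H_\sigma(z)$. Stacking the $\mathsf C_\sigma(z)$, $\sigma\in\Sigma_\ell$, into a square matrix $\Pi(z)$, we get $\Pi(z)\psi(z)=\psi(z)$. So the compact set
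\[
\mathcal S=\{(z,\xi)\colon z\in Q,\ |\xi|=1,\ \Pi(z)\xi=\xi\}
\]
contains $(z,\psi(z)/|\psi(z)|)$ whenever $z\in Q$ and $\psi(z)\ne0$.

Choose $T_0\in(0,T]$ such that the solutions starting in $Q$, with inputs valued in $\Omega$, stay in a fixed compact subset of $W$ on $[0,T_0]$. For the solution of \eqref{lift} from $(z_0,\xi_0)\in\mathcal S$ with such an input, set
\[
J(z_0,\xi_0,\omega)=\int_0^{T_0}\big|\mathsf C(z(s),\omega(s))\xi(s)\big|^2\dd s .
\]
By Gr\"onwall's inequality, $J$ is continuous when the inputs carry the $L^1$ topology. On $\mathcal S$ we have $\Pi(z_0)\xi_0\ne0$, so some coefficient $\mathsf C_\sigma(z_0)\xi_0$ is nonzero. Proposition \ref{prop:zero}, applied to \eqref{lift}, gives $J(z_0,\xi_0,w)>0$. Since $\mathcal S$ is compact, there are $c,\eta>0$ such that $J\ge c$ on $\mathcal S$ whenever $\|\omega-w\|_{L^1(0,1)}\le\eta$.

Now let $z_0$ be an initial state allowed in the theorem. If $\psi(z_0)=0$, then $\rho=0$ and (ii) is trivial. Otherwise, $\xi(s)=\psi(z(s))/|\psi(z_0)|$ solves \eqref{lift} from a point of $\mathcal S$, with output $\delta_u(\dt s)/|\psi(z_0)|$. Thus
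\[
\frac1\dt\int_0^{T\dt}|\delta_u(t)|^2\dd t\ge\int_0^{T_0}|\delta_u(\dt s)|^2\dd s\ge c\,|\psi(z_0)|^2\ge c\,c_0^{-2}\rho^2 .
\]
This completes the proof of Theorem \ref{th:main}. \qed

\begin{proof}[Proof of Corollary \ref{cor:lip}]
We may assume $T\le1$ and $M\ge\sqrt p$. Take $a=0$, $\eps=1$ and $\RR=\Id$. Apply (i) with $\dt=M$, and (ii) with $\dt=1$ and $\omega=w$. The two values of $\rho$ differ by a factor at most $M^\ell$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gram}]
Apply Theorem \ref{th:main}, with its parameter $T$ equal to $1$, to the pairs $(x,0)$ with $|x|=1$. Take for $K$ a ball containing all the solutions involved. Statement (i) follows with $a=\mu\RR e_1$ and $\eps=\mu\kappa(\dt)$, after enlarging $M$.

For (ii), add the coefficients of $A$ and $C$ as constant states, so that the constants are uniform in them. Take $\ell$ larger than $n$ and than the degrees. Set
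\[
S=\sum_\alpha\eps^{2|\alpha|}C_\alpha'C_\alpha,\qquad\hat A_\alpha=\theta\dt\,\eps^{|\alpha|}A_\alpha,\qquad\TT(Y)=\sum_\alpha\hat A_\alpha'Y\hat A_\alpha,
\]
where $\theta\in(0,1]$ is fixed so that the operator $\TT$ on symmetric matrices always has norm at most $1/2$. Up to uniform constant factors, $\Gram_u(\dt)/\dt$ is then comparable to $\sum_{k\le\ell}\TT^k(S)$, and $P/\dt$ to $\sum_{k<n}\TT^k(S)$. It suffices to show that $G=\sum_{k\ge0}\TT^k(S)$ is at most a uniform multiple of $\sum_{k<n}\TT^k(S)$.

Since $G=S+\TT(G)$, the kernel of $G$ lies in $\ker S$ and is invariant under the $\hat A_\alpha$. Pass to the quotient by this kernel, and choose a basis in which $G=\Id$. The tuple $(S,(\hat A_\alpha))$ now satisfies three conditions: $S\ge0$, $S+\TT(\Id)=\Id$, and $\TT$ has spectral radius at most $1/2$. In each dimension at most $n$, these conditions define a compact set of tuples, all of which satisfy $\sum_k\TT^k(S)=\Id$. The kernels $V_j$ of the partial sums $\sum_{k<j}\TT^k(S)$ obey $V_{j+1}=\ker S\cap\bigcap_\alpha\hat A_\alpha^{-1}(V_j)$. They therefore decrease strictly until they reach $\{0\}$, and $V_n=\{0\}$. By compactness, $\sum_{k<n}\TT^k(S)\ge c\Id$ with a uniform $c>0$.
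\end{proof}

\section{Examples and limitations}

\textit{An exact rate.} Take $p=1$ and
\[
\dot x_i=(1-u)x_{i+1}\quad(i<n),\qquad\dot x_n=0,\qquad y=x_1 .
\]
For $n\ge2$, the constant input $u=1$ is singular. The matrix $P$ of Corollary \ref{cor:gram} is diagonal, with entries $\dt^{2k+1}((1-a)^2+\eps^2)^k$, $0\le k<n$. For the family \eqref{family} with $\kappa(\dt)=\dt$, we have $a=\pm\mu$ and $\eps=\mu\dt$. If $\bar\lambda\ge1$, the minimum of $(1-a)^2+\eps^2$ over $\mu\in[0,\bar\lambda]$ and both signs is $\dt^2/(1+\dt^2)$. The smallest eigenvalue of the Gramian, minimized over $(\mu,\RR)$, is thus of exact order $\dt^{4n-3}$ as $\dt\to0$. No family with deviation $O(\dt)$ from $e_1$ achieves a better order.

\smallskip
\textit{Role of the hypotheses.} Again let $p=1$. The singularity of the pulse at $t=0$ is unavoidable, by the argument of \cite{SW}. If $v$ is analytic near $0$, it fails to distinguish the distinguishable states $(0,0)$ and $(0,1)$ of $\dot x_1=1$, $\dot x_2=0$, $y=(u-v(x_1))x_2$.

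Condition \eqref{indep} cannot be dropped. For $\gamma=1$, we have $\frac{\dd}{\dd t}(tw)=(1+\beta_1-t)w$. The pulse then fails to distinguish $(0,0,0)$ from $(0,0,1)$ in
\[
\dot x_1=1,\qquad\dot x_2=(1+\beta_1-x_1)u,\qquad\dot x_3=0,\qquad y=(x_1u-x_2)x_3,
\]
whereas $u=1$ distinguishes them.

Analyticity is needed in Theorem \ref{th:main}. Let $\dot x_1=u$, $\dot x_2=0$ and $y=\chi(x_1)x_2$, where $\chi$ is smooth and vanishes exactly on $\R_+$. The states $(0,0)$ and $(0,1)$ are distinguished by $u=-1$, but not by the pulse.

Finally, $\ell$ and the constants come from Noetherianity and compactness. We give no bound on them, and make no claim about numerical conditioning.

\smallskip
\textit{Checking a given input.} The lack of a test for templates is pointed out in \cite{SBSB}. For Definition \ref{def:gram}, in which $\mu$ is unbounded, no general test exists.

\begin{proposition}
Let $v$ equal $2e_1$ on $[1,2)$ and $e_1$ on the rest of $[0,3]$. No algorithm decides whether $v$ is a control template for \eqref{aff}, given the dimensions and polynomial matrices $A$, $C$ with rational coefficients such that $(C(0),A(0))$ is observable.
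\end{proposition}

\begin{proof}
It is undecidable whether a polynomial $g\in\Z[X_1,\dots,X_q]$ has an integer zero \cite{Ma}. Given $g$, write the control as $u=(s,r,\vartheta_0,\dots,\vartheta_q)$ and define the polynomial
\[
\hat g(u)=\big((\vartheta_0-6)^2+r^2-1\big)^2+\big(\vartheta_0^{\deg g}g(\vartheta_1/\vartheta_0,\dots,\vartheta_q/\vartheta_0)\big)^2 .
\]
Take the state $x=(x_0,\zeta_0,\dots,\zeta_q)\in\R\times\mathbb C^{q+1}$, the dynamics $\dot x_0=0$, $\dot\zeta_j=\frac{\mathrm i}2(s-1)\vartheta_j\zeta_j$, and the output
\[
y=(s-2)\big((s-1)x,\ \zeta_0-x_0,\ \dots,\ \zeta_q-x_0,\ \hat g(u)x_0\big).
\]
For $u=0$ the output contains $2x$, so the null input makes the system observable. The inputs $\mu\RR v$ take successive values $u$, $2u$, $u$, with $u$ arbitrary.

Suppose that a nonzero solution has zero output. Then $s$ and $2s$ both lie in $\{1,2\}$, so $s=1$. On the first and third pieces, $\zeta_j=x_0\ne0$ and $\hat g(u)=0$. The second piece multiplies $\zeta_j$ by $\e^{\mathrm i\vartheta_j}$, so every $\vartheta_j$ lies in $2\pi\Z$. Since $|\vartheta_0-6|\le1$, we get $\vartheta_0=2\pi$, and $(\vartheta_j/2\pi)_{j\ge1}$ is an integer zero of $g$. Conversely, an integer zero of $g$ provides such a control and such a solution. Hence $v$ is a template if and only if $g$ has no integer zero.
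\end{proof}

\end{document}
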